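# Efficient Variable Selection in Ultra-High Dimensional Doubly Truncated Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double truncation of the response distorts both estimation and selection in linear regression. For an unknown error distribution, Zheng, Lin and Yu (2021) obtained the oracle property of a penalized Mann–Whitney estimator when the number $p$ of covariates satisfies $p\log n=o(\sqrt n)$. We construct an estimator that has the oracle property when $s\log(p\vee n)$ is at most $n$ divided by a fixed power of $\log n$, where $s$ is the number of nonzero coefficients. The nonzero coefficients may be as small as a constant times $\{\log(p\vee n)/n\}^{1/2}$. Every linear contrast of them is estimated with the semiparametric efficiency bound of the true submodel, which the Mann–Whitney estimator does not generally attain. The error density needs no smoothness beyond finite Fisher information. A consistent variance estimator is also given.

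## 1 Introduction

A response is doubly truncated if a subject enters the sample only when the response lies between two bounds. Astronomical surveys with two magnitude limits are a standard example (Efron and Petrosian, 1999). The observed errors then have different distributions for different subjects, and methods that ignore this are biased.

For one-sided truncation, Bhattacharya et al. (1983) and Honoré and Powell (1994) estimated the coefficients by comparing pairs. Lai and Ying (1992) and Cosslett (2004) gave efficient estimators in fixed dimension. Newey (2004) characterized when moment restrictions can be combined to approach the efficiency bound, with applications to censored and truncated regression. For two-sided truncation, pairwise losses were introduced by Alan et al. (2014) and Ying et al. (2020). In high dimension, Daskalakis et al. (2020) obtained sparse estimation rates for Gaussian errors.

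The closest work is Zheng, Lin and Yu (2021), who added an adaptive LASSO penalty (Zou, 2006) to the loss of Ying et al. (2020). Their main theorem gives the oracle property for a local minimizer when $p\log n=o(\sqrt n)$, with the Mann–Whitney limiting variance. Their result on data-driven selection requires coefficients of larger order than $(p\log n/n)^{1/2}$.

We improve this theorem in three ways, using a different estimator.

1. The limiting variance is the semiparametric efficiency bound. We know of no earlier estimator that attains it under random double truncation, even for fixed $p$.
2. The number of covariates may be exponentially large, and the number of active covariates may be nearly linear in $n$.
3. The required signal strength has the smallest possible order for large $p$.

We assume sub-Gaussian covariates and finite Fisher information, which Zheng et al. do not. We also make explicit the identification condition of Ying et al. (2020).

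Efficiency follows Newey's strategy. The new step is a proof that smooth pairwise comparisons span the efficient score, uniformly over designs and truncation laws. To allow $s\gg\sqrt n$, we estimate Taylor terms on independent subsamples. This is an established device; see Robins et al. (2008), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026), who reach nearly linear dimension for smooth functionals. Lin et al. (2024) and Bonhomme et al. (2026) reduce bias in estimating equations by related means. We index the terms by trees, as in Butcher (1963), and place the correction inside a thresholded gradient iteration (Blumensath and Davies, 2009), where it gives exact selection for $p\gg n$.

Section 2 sets up the model and the information bound. Section 3 presents the procedure and its properties. Section 4 gives examples, and Section 5 concludes. The conditions and proofs are in the Appendix.

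## 2 Notation, model, and information bound

Consider the model
$$\tilde Y=\beta_0^\top\tilde X+\tilde\varepsilon ,$$
where $\tilde X\in\mathbb R^p$ and $\tilde\varepsilon$ is independent of $(\tilde X,\tilde L,\tilde R)$. The error has unknown density $f$ and distribution function $F$. The bounds $\tilde L,\tilde R$ may be infinite and may depend on $\tilde X$. We observe $n$ independent copies of $Z=(Y,X,L,R)$, drawn conditionally on the event $\tilde L<\tilde Y<\tilde R$, whose probability is $\pi_n$. The density $f$ is fixed, and everything else may vary with $n$.

Let $\mathcal M^*$ be the support of $\beta_0$, and let $s=|\mathcal M^*|\ge1$. Subscripts 1 and 2 on vectors and matrices refer to $\mathcal M^*$ and its complement. A prime denotes an independent copy. Put $W=(X,L,R)$, $D=X-X'$, and
$$e(\beta)=Y-\beta^\top X,\qquad I(\beta)=(L-\beta^\top X,\ R-\beta^\top X),\qquad T(\beta)=(e(\beta),I(\beta)).$$
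We call the interval $I(\beta)$ the window, and write $T=T(\beta_0)=(\varepsilon,I)$.

A pair $(e,I),(e',I')$ is *comparable* if $e,e'\in I\cap I'$. The *swap* exchanges $e$ and $e'$ and keeps the windows in place. A *comparison kernel* is a bounded function $K$ that vanishes off comparable pairs and changes sign under the swap. We abbreviate $K(T(\beta),T'(\beta))$ to $K(\beta)$. Given $W$ and $W'$, the density of $(\varepsilon,\varepsilon')$ on comparable pairs is proportional to $f(e)f(e')$. Hence
$$\mathsf E[\varphi K(\beta_0)]=0\tag{1}$$
for every integrable $\varphi(\varepsilon,\varepsilon',W,W')$ that is symmetric in $(\varepsilon,\varepsilon')$.

The loss of Ying et al. (2020) for one pair is
$$h(\beta)=\big|[\{e(\beta)-e'(\beta)\}\wedge(R'-Y')\wedge(Y-L)]\vee(L'-Y')\vee(Y-R)\big|.$$
Its gradient is almost surely $DK_0(\beta)$, where $K_0=1\{\text{comparable}\}\operatorname{sgn}(e'-e)$. Let $\bar h=\mathsf Eh$, $A=\nabla^2\bar h(\beta_0)$ and $V=\operatorname{Var}\mathsf E[DK_0(\beta_0)\mid Z]$. The limiting covariance in Zheng et al. (2021) is $4A_{11}^{-1}V_{11}A_{11}^{-1}$.

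Let $\psi=-\dot f/f$, where $\dot f$ is the derivative of $f$. Up to centering, the score for $\beta$ is $X\psi(\varepsilon)$, and the nuisance scores have the form $\phi(\varepsilon)+c(W)$. Let $\mathcal N$ be the closed span in $L^2$ of the latter functions, and let $\Pi_{\mathcal N}$ be the projection on it. The efficient score and information are
$$S=X\psi(\varepsilon)-\Pi_{\mathcal N}\{X\psi(\varepsilon)\},\qquad \mathcal I=\mathsf E(SS^\top).$$
When $\mathcal M^*$ is known, the efficient influence function is $\mathcal I_{11}^{-1}S_1$. For a fixed law, no regular estimator has limiting covariance below $\mathcal I_{11}^{-1}$ (van der Vaart, 1998, Theorem 25.20).

## 3 Main results on variable selection

### 3.1 The method

Set
$$\ell=\lceil\log n\rceil,\quad \Lambda=\ell^4,\quad m=\lfloor n/\Lambda\rfloor,\quad \lambda=\{\log(p\vee n)/n\}^{1/2},\quad d_0=\lfloor\Lambda^{-12}\lambda^{-2}\rfloor .$$
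Reserve $2\ell^3$ blocks, each consisting of $m$ disjoint triples of observations. The other $n_0=n\{1-o(1)\}$ observations form the main sample. The symbol $\mathbb P_m$ denotes an average over one block, with functions of pairs evaluated at the first two members of each triple. Each new task takes a fresh block. The symbol $\mathbb U$ denotes the average over ordered pairs of distinct observations in the main sample.

By (1), comparison kernels can be smoothed without creating bias. Let $\chi(x)=e^{-1/x}$ for $0<x\le\infty$ and $\chi(x)=0$ otherwise. Put
$$\omega_t=\prod_{x\in\{e,e'\}}\ \prod_{J=I,I'}\chi\{t(x-\inf J)\}\,\chi\{t(\sup J-x)\}.$$
This weight is invariant under the swap and is positive exactly on comparable pairs. Fix an enumeration $P_1,P_2,\ldots$ of the monomials in the hyperbolic tangents of $e$, $e'$ and the four endpoints. Define
$$K_*=\omega_\ell\tanh\{\ell(e'-e)\},\qquad K_k=\frac{\omega_1}{2k}\,(P_k-P_k\circ\text{swap}),\quad k\ge1 .$$

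We use two estimating functions. For selection we use $\xi(\beta)=DK_*(\beta)$. For estimation within a model $\mathcal M$ we use the vector $G(\beta)$ that stacks $(1,X_{\mathcal M}^\top)^\top K_k(\beta)$ for $1\le k\le\ell$, averaged over the two orders of $Z$ and $Z'$.

Let $\Psi$ be either function, let $b$ be an initial estimate, and let $\hat J_\Psi=\mathbb P_m\nabla\Psi(b)$, a matrix with $p$ columns. For a working model $\mathcal B\supset\operatorname{supp}b$, define the corrected linearization
$$\hat\Psi_{\mathcal B}(\beta)=\mathbb U\Psi(b)+\hat J_\Psi(\beta-b)+\hat Q_\Psi(\mathcal B).\tag{2}$$
The last term estimates the error of linearization. It is computed from $\ell$ fresh blocks and is defined in Appendix A.1.

### 3.2 The algorithm

Let $\Theta$ be a known closed set containing $\beta_0$, possibly $\mathbb R^p$. For a tuning parameter $\gamma>0$, let
$$\eta(x)=\operatorname{sgn}(x)\min\{|x|,\ (1+\gamma^2)(|x|-\lambda)_+\}.$$
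This is the firm threshold of Gao and Bruce (1997), and it acts on vectors coordinatewise.

(i) On one block, let $b$ minimize $\mathbb P_mh(\beta)$ over $\beta\in\Theta$, subject to $\|\beta\|_0\le d_0$ and $\mathbb P_m|e(\beta)-e'(\beta)|\le\ell$. Put $b=0$ if no minimizer exists. Compute $\hat J_\xi$ once.

(ii) Start from $\beta^0=b$. For $t=0,\ldots,\ell^2-1$, set
$$\mathcal B_t=\operatorname{supp}b\cup\operatorname{supp}\beta^t,\qquad \beta^{t+1}=\eta\{\beta^t-\gamma\,\hat\xi_{\mathcal B_t}(\beta^t)\}.$$
Let $\hat{\mathcal M}$ be the support of the last iterate.

(iii) Form $G$ for $\hat{\mathcal M}$, and put $\mathcal B=\hat{\mathcal M}\cup\operatorname{supp}b$. Let $\hat\Sigma$ be the symmetric part of $4\mathbb P_m\{G(Z,Z';b)G(Z,Z'';b)^\top\}$, and let $\hat\Omega=(\hat\Sigma+\ell^{-1}\mathrm{Id})^{-1}$. The estimator $\hat\beta$ minimizes the quadratic $\hat G_{\mathcal B}(\beta)^\top\hat\Omega\,\hat G_{\mathcal B}(\beta)$ over vectors supported on $\hat{\mathcal M}$.

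On the exceptional event where step (iii) is not well defined, put $\hat\beta=0$.

### 3.3 Large sample properties

Conditions C1–C5 are listed in Appendix A.2. The only restriction on the dimensions is C5, which reads
$$s\log(p\vee n)\le n/\lceil\log n\rceil^{48}.$$
The initial estimator needs only a logarithmic rate.

**Proposition 1.** *Under C1–C5, with probability tending to 1, $\|b\|_0\le d_0$ and $\|b-\beta_0\|\le\Lambda^{-5}$.*

Any estimator with these two properties, computed on a separate block, may replace $b$. Condition C4 is used nowhere else. The next result shows that step (ii) finds the true model.

**Theorem 1.** *Assume C1–C5. There is $\gamma_0>0$, depending only on $f$ and the constants in C2 and C3, with the following property. If $\ell^{-1/2}\le\gamma\le\gamma_0$ and*
$$\min_{j\in\mathcal M^*}|\beta_{0j}|\ge4\gamma^{-2}\lambda,$$
*then $\mathsf P(\hat{\mathcal M}=\mathcal M^*)\to1$.*

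Our main result is the efficient oracle property.

**Theorem 2.** *Under the assumptions of Theorem 1, the following statements hold.*

*i) $\mathsf P(\hat\beta_2=0)\to1$.*

*ii) For every nonrandom sequence of unit vectors $u_n\in\mathbb R^s$,*
$$\sqrt n\,u_n^\top(\hat\beta_1-\beta_{0,1})=\frac1{\sqrt n}\sum_{i=1}^nu_n^\top\mathcal I_{11}^{-1}S_1(Z_i)+o_p(1),$$
*and*
$$\frac{\sqrt n\,u_n^\top(\hat\beta_1-\beta_{0,1})}{(u_n^\top\mathcal I_{11}^{-1}u_n)^{1/2}}\ \xrightarrow{d}\ N(0,1).$$

*iii) $\mathcal I_{11}^{-1}\preceq4A_{11}^{-1}V_{11}A_{11}^{-1}$.*

### 3.4 Tuning parameter and variance estimation

The procedure does not use $s$, and its only tuning parameter is $\gamma$. A small fixed $\gamma$ allows signals of order $\lambda$. The choice $\gamma=1/\log\log n$ requires no knowledge of any constant and allows signals of size $4\lambda(\log\log n)^2$.

Standard errors need neither resampling nor density estimation. Let $\hat\Gamma$ consist of the columns of $\hat J_G$ in $\hat{\mathcal M}$, and let $\hat{\mathcal I}=\hat\Gamma^\top\hat\Omega\hat\Gamma$.

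**Theorem 3.** *Under the assumptions of Theorem 1, $\|\hat{\mathcal I}-\mathcal I_{11}\|\to0$ in probability, in operator norm. The normal limit in Theorem 2 remains valid with $\hat{\mathcal I}$ in place of $\mathcal I_{11}$.*

## 4 Examples

The conditions on the loss can be verified without modeling the truncation.

**Proposition 2.** *Assume C1 and C2.*

*a) If $f$ is log-concave, then C3 implies C4.*

*b) If $\log f$ is strictly concave on $\mathbb R$, and the variables $u^\top\tilde X$ with $\|u\|=1$ have uniformly bounded densities, then C3 holds.*

For example, take normal, logistic or extreme value errors, and centered Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity. Then C1–C4 hold for every truncation law with $\inf_n\pi_n>0$.

The gain in Theorem 2 iii) can be large. Without truncation, the ratio of the two variances is the classical Wilcoxon efficiency $12(\int f^2)^2/\int\psi^2f$. It equals $3/4$ for extreme value errors, and it is arbitrarily close to zero for slightly smoothed uniform errors.

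The signal order in Theorem 1 cannot be lowered when $p\ge\max(2s,n^c)$ for some $c>0$, by a standard argument (Wainwright, 2009). Take standard normal covariates and errors, with no truncation. Fix $s-1$ active coefficients, and place the value $a$ at one of the other $p-s+1$ positions. The pairwise Kullback–Leibler divergences equal $na^2$. By Fano's inequality, consistent selection requires $na^2\ge\{1-o(1)\}\log(p-s+1)$.

## 5 Concluding remarks

Under double truncation with an unknown error density, the true model can be selected and estimated efficiently even when its size is nearly linear in $n$.

The result is asymptotic. The exponent 48 has not been optimized, the block sizes were chosen for the proofs, and we report no simulations. We do not know whether $s\log(p\vee n)=o(n)$ suffices. Steps (ii) and (iii) take polynomial time, but step (i) is a combinatorial search.

## A Appendix

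### A.1 Details of the algorithm

Write $\Psi^{(r)}=\nabla^r\Psi/r!$, regarded as an $r$-linear map. Take $\ell$ fresh blocks. Let $\hat c^\Psi_{r,j}$ be the average of $\Psi^{(r)}(b)$ over the $j$th block, with $\hat J_\Psi$ subtracted when $r=1$. Let $J^+$ be the pseudo-inverse of the $\mathcal B\times\mathcal B$ submatrix of $\hat J_\xi$, padded with zeros.

A *tree* is a finite rooted tree in which the children of each vertex are ordered. There are at most $4^{N-1}$ trees with $N$ vertices. Number the vertices in depth-first order, starting with 1 at the root, and evaluate the tree from the leaves upward:

- A non-root vertex $j$, whose $r\ge0$ children have values $v_1,\ldots,v_r$, receives the value $-J^+\hat c^\xi_{r,j}[v_1,\ldots,v_r]$.
- The root receives the value $\hat c^\Psi_{r,1}[v_1,\ldots,v_r]$.

Then $\hat Q_\Psi(\mathcal B)$ is the sum of the root values over all trees with $2\le N\le\ell$ vertices. There are at most $4^\ell=O(n^{1.4})$ such trees. Each kernel depends on $\beta$ only through $X^\top\beta$ and $X'^\top\beta$, so the derivatives can be evaluated in polynomial time.

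### A.2 Proofs of the large sample properties

We use the following conditions.

*C1.* The density $f$ is absolutely continuous, $\int\psi^2f<\infty$, and $\int|x|f(x)\,dx<\infty$.

*C2.* For constants $\pi_0,\sigma>0$, we have $\pi_n\ge\pi_0$ and $\mathsf E\exp\{(u^\top\tilde X)^2/\sigma^2\}\le2$ for all unit vectors $u$.

*C3.* The smallest eigenvalue of $A$ is at least a constant $c_A>0$.

*C4.* For each $\epsilon>0$, $\liminf_n\inf\{\bar h(\beta)-\bar h(\beta_0):\beta\in\Theta,\ \|\beta-\beta_0\|\ge\epsilon\}>0$.

*C5.* $s\le d_0$.

Condition C3 is part of C6 in Zheng et al. (2021). Condition C4 is a uniform version of A3 in Ying et al. (2020).

Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $n$ or $\gamma$. A bar over an estimating function denotes its mean. By C1, $f$ is bounded and $\dot f$ is integrable. The mean of a nonnegative function under the observed law is at most $\pi_0^{-1}$ times its untruncated mean. Hence $u^\top X$ is sub-Gaussian and $\|u^\top S\|_{L^2}\le C$, uniformly over unit vectors $u$.

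We use two standard tail bounds (Vershynin, 2018, Chapter 2). An average of $m$ independent variables with sub-Gaussian norm at most 1 deviates from its mean by more than $C\sqrt{x/m}$ with probability at most $2e^{-x}$. For sub-exponential norm at most 1, the same holds when $x\le m$. The first bound also applies to $\mathbb U$, with $\lfloor n_0/2\rfloor$ in place of $m$, because $\mathbb U$ is an average of averages over disjoint pairs (Hoeffding, 1963).

**Lemma A.1.** *Assume C1–C3.*

*a) Let $K$ be $K_0$, $K_*$ or any $K_k$, and let $\varphi$ be an affine function of $(X,X')$. The gradient of $\mathsf E[\varphi K(\beta)]$ at $\beta_0$ is $-\mathsf E[\varphi K(\beta_0)(S+S')]$.*

*b) As $\|\delta\|\to0$, $\nabla\bar h(\beta_0+\delta)=A\delta+o(\|\delta\|)$, uniformly in $n$.*

*c) The eigenvalues of $A$ and $\mathcal I$ lie in $[c,C]$, and $\mathsf E|u^\top D|\ge c$ for unit $u$. Also $\|\nabla\bar\xi(\beta_0)-A\|\to0$.*

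*Proof.* Let $\tilde{\mathsf E}$ integrate $W,W'$ under the untruncated law. Put $v=X^\top\delta$, $v'=X'^\top\delta$ and $\bar v=|v|+|v'|$. Both members of a comparable pair are observed, so
$$\mathsf E[\varphi K(\beta_0+\delta)]=\pi_n^{-2}\,\tilde{\mathsf E}\Big[\varphi\iint K\{(x,I-v),(y,I'-v')\}f(x+v)f(y+v')\,dx\,dy\Big].\tag{3}$$
By antisymmetry, we may subtract $f(x)f(y)$ from the product of densities. Translation is continuous in $L^1$, so the difference equals $v\dot f(x)f(y)+v'f(x)\dot f(y)$ up to an $L^1$ error $\bar v\kappa(\bar v)$. Here $\kappa$ is bounded and $\kappa(0+)=0$.

Removing the shifts of the windows causes another error of this form. Indeed, a smooth kernel changes by $O(\bar v)$, and $K_0$ changes only where $x$ or $y$ is within $\bar v$ of an endpoint. For $K_0$, the function $\kappa$ depends only on $f$. By C2 and the Cauchy–Schwarz inequality, the total error is $(\tilde{\mathsf E}\varphi^2)^{1/2}o(\|\delta\|)$.

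The linear term is $-\mathsf E[\varphi K(\beta_0)\{X\psi(\varepsilon)+X'\psi(\varepsilon')\}]^\top\delta$. By (1), we may replace $X\psi(\varepsilon)$ by $S$ in both summands. This proves a). Taking $\varphi=u^\top D$ and $K=K_0$ proves b).

By (1), we may also drop the symmetric part $(X+X')\{\psi(\varepsilon)+\psi(\varepsilon')\}/2$ of the sum in braces. Thus
$$A=-\mathsf E[DK_0(\beta_0)(S+S')^\top]=\tfrac12\mathsf E\big[DD^\top K_0(\beta_0)\{\psi(\varepsilon')-\psi(\varepsilon)\}\big].\tag{4}$$
So $A$ is symmetric, and $c_A\le u^\top Au\le2\|u^\top D\|_{L^2}\|u^\top S\|_{L^2}\le C$. Both norms are therefore bounded below. Since $u^\top D$ has bounded fourth moment, $\mathsf E|u^\top D|\ge c$.

Finally, $K_*(\beta_0)-K_0(\beta_0)$ is uniformly $o(1)$ unless an error is within $\ell^{-1/2}$ of the other error or of an endpoint. That event has probability $O(\ell^{-1/2})$. Part a) and Hölder's inequality give
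$$\|\nabla\bar\xi(\beta_0)-A\|\le C\|K_*(\beta_0)-K_0(\beta_0)\|_{L^4}\to0.\qquad\square$$

*Proof of Proposition 1.* Let $\phi(Z,Z',\cdot)$ be 1-Lipschitz and zero at the origin. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) allows such functions to be removed from a Rademacher average at the cost of a factor 2. Combining it with symmetrization and $\|\delta\|_1\le\sqrt{2d_0}\|\delta\|$ gives
$$\mathsf E\sup_{\|\delta\|_0\le2d_0,\ \|\delta\|\le a}|(\mathbb P_m-\mathsf E)\phi(Z,Z',D^\top\delta)|\le Ca\sqrt{\frac{d_0\log(p\vee n)}m}\le Ca\Lambda^{-11/2}.\tag{5}$$
Apply (5) to the absolute value, and use Lemma A.1 c). With probability tending to 1, $\mathbb P_m|D^\top\delta|\ge c\|\delta\|$ for all $2d_0$-sparse $\delta$. By Markov's inequality, $\beta_0$ is feasible in step (i) with probability tending to 1. On these events every feasible point is within $C\ell$ of $\beta_0$, and a minimizer exists.

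Lemma A.1 b), C3 and C4 give $\bar h(\beta)-\bar h(\beta_0)\ge c\min(\|\beta-\beta_0\|^2,1)$ on $\Theta$. Apply (5) to $h(\beta_0+\delta)-h(\beta_0)$. The probability that the above events hold and $a<\|b-\beta_0\|\le2a$ is then at most $C\Lambda^{-11/2}a/\min(a^2,1)$. The sum over $a=2^j\Lambda^{-5}\le C\ell$, $j\ge0$, is at most $C\Lambda^{-11/2}(\Lambda^5+\ell)\to0$. $\square$

From now on we condition on a value of $b$ that satisfies Proposition 1. The function $\Psi$ is either $\xi$ or the function $G$ formed for $\mathcal M^*$. Put $d=\lceil5\Lambda^{-10}\lambda^{-2}\rceil$. Then
$$d\log(p\vee n)/m\le C\Lambda^{-9},\qquad d_0\le d,\qquad \dim G=\ell(s+1)\le d .$$
For a vector, $\|\cdot\|_\circ$ is the largest Euclidean norm of at most $4d$ coordinates. For a matrix, it is the largest operator norm of a submatrix with at most $4d$ rows and $4d$ columns.

The proof of Theorem 1 needs two lemmas.

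**Lemma A.2.** *Let $0\le r\le\ell+1$, and let $w,v_1,\ldots,v_r$ be unit vectors.*

*a) For every $\beta$, $\|w^\top\Psi^{(r)}(\beta)[v_1,\ldots,v_r]\|_{L^2}\le C\Lambda^r$.*

*b) Let $\mathcal W$ be a finite set of unit vectors, and let $x\ge1$. With probability at least $1-2|\mathcal W|e^{-x}-Ce^{-c\ell^2}$,*
$$\max_{w\in\mathcal W}\big|w^\top(\mathbb P_m-\mathsf E)\Psi^{(r)}(b)[v_1,\ldots,v_r]\big|\le C\Lambda^r\sqrt{x/m}.$$

*c) With probability tending to 1, $\|\hat J_\Psi-\nabla\bar\Psi(b)\|_\circ\le C\Lambda^{-4}$ and $\|\hat J_\Psi-\nabla\bar\Psi(\beta_0)\|_\circ\le C\Lambda^{-3}$.*

*Proof.* For $x>0$, Cauchy's estimate on the circle $|z-x|=x/2$ gives
$$|\chi^{(j)}(x)|\le j!\,(2/x)^je^{-2/(3x)}\le(Cj^2)^j .$$
Also $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Hence the partial derivatives of order $j$ of every $P_k$ are at most $C^jj!$, whatever its degree.

Each of $K_*$ and $kK_k$ is a product of nine factors. By Leibniz's rule, its partial derivatives of order $r$ in $(X^\top\beta,X'^\top\beta)$ are at most $(C\ell r^2)^r$. Dividing by $r!$ gives
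$$|w^\top\Psi^{(r)}(\beta)[v_1,\ldots,v_r]|\le(C\ell^2)^r\,U_w\prod_{i=1}^r\big(|X^\top v_i|+|X'^\top v_i|\big),\tag{6}$$
where $U_w$ has bounded sub-Gaussian norm. For $\xi$, take $U_w=|w^\top D|$. For $G$, split $w$ into parts $w_k$, one for each kernel, and use $\sum_k\|w_k\|/k\le C$.

The $L^4$ norm of the product in (6) is at most $(C\sqrt r)^r$, by Hölder's inequality. This proves a).

For b), multiply each summand by the indicator that every factor of that product is at most $\ell$. With probability $1-Ce^{-c\ell^2}$, no summand changes. The modified summands have sub-Gaussian norm at most $C\Lambda^r$. By a), their mean changes by at most $C\Lambda^re^{-c\ell^2}\le\Lambda^rm^{-1/2}$. The tail bound now gives b).

For c), the variable $w^\top\nabla\Psi(b)v$ has sub-exponential norm at most $C\ell^2$, by (6). Take a union bound over all supports of size at most $4d$ and over $1/4$-nets of their unit spheres. This bounds the first norm by $C\ell^2\{d\log(p\vee n)/m\}^{1/2}\le C\Lambda^{-4}$. By a), $\|\nabla\bar\Psi(b)-\nabla\bar\Psi(\beta_0)\|\le C\Lambda^2\|b-\beta_0\|\le C\Lambda^{-3}$. $\square$

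We now also condition on matrices $\hat J_\Psi$ satisfying part c). In particular, $\|\hat J_\xi-A\|_\circ\to0$.

**Lemma A.3.** *Let $\mathcal B\supset\operatorname{supp}b$ and $|\mathcal B|\le3d$. Condition on everything except the blocks used for $\hat Q_\Psi(\mathcal B)$. Then*
$$\hat\Psi_{\mathcal B}(\beta_0)=(\mathbb U-\mathsf E)\Psi(b)+\zeta+\varrho,\qquad \|\varrho\|_\circ\le C\Lambda^{-1}\|\beta_{0,\mathcal B^c}\|+n^{-2}.$$
*If $\mathcal W$ is a fixed finite set of $4d$-sparse unit vectors, then with probability at least $1-n^{-1}$,*
$$\max_{w\in\mathcal W}|w^\top\zeta|\le C\Big(\frac{\ell+\log|\mathcal W|}{\Lambda n}\Big)^{1/2}.$$

*Proof.* We first bound the population values of the trees. Let $c_r^\Psi$ be the mean of $\hat c^\Psi_{r,j}$. Regard it as a multilinear map on vectors supported on $\mathcal B\cup\mathcal M^*$, with values measured by $\|\cdot\|_\circ$. Since $\bar\Psi(\beta_0)=0$, Lemma A.2 gives
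$$\|c_0^\Psi\|\le C\Lambda^{-4},\qquad\|c_1^\Psi\|\le C\Lambda^{-4},\qquad\|c_r^\Psi\|\le C\Lambda^r\quad(2\le r\le\ell).$$
The submatrix defining $J^+$ is invertible, and $\|J^+\|\le2/c_A$.

Put $\rho=\Lambda^{-3}$ and $\theta=C/\Lambda$. With population coefficients, the map at a vertex with $r$ children has norm at most $\theta\rho^{1-r}$. The numbers $1-r$ sum to 1 over the vertices of a tree. Hence a tree with $N$ vertices has population value of norm at most $\rho\theta^N$.

Next we treat the bias. Consider all trees in which every vertex has at most $\ell$ children, and evaluate them with population coefficients, using the non-root rule at the root as well. The sum $\delta_{\mathcal B}$ of their values converges absolutely, is supported on $\mathcal B$, and has norm at most $\rho$. Put $q_\Psi(\delta)=\sum_{r=1}^\ell c_r^\Psi[\delta,\ldots,\delta]$. Grouping the trees by the number of children of the root gives $\delta_{\mathcal B}=-J^+\{\bar\xi(b)+q_\xi(\delta_{\mathcal B})\}$, that is,
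$$\{\bar\xi(b)+\hat J_\xi\delta_{\mathcal B}+q_\xi(\delta_{\mathcal B})\}_{\mathcal B}=0.\tag{7}$$
For $\delta_0=\beta_0-b$, Taylor's theorem and Lemma A.2 a) give
$$\|\bar\Psi(b)+\hat J_\Psi\delta_0+q_\Psi(\delta_0)\|\le C(\Lambda\|\delta_0\|)^{\ell+1}\le n^{-3}.\tag{8}$$
On the ball of radius $\rho$, the Lipschitz constant of $q_\Psi$ is at most $\sum_rr\|c_r^\Psi\|\rho^{r-1}\le C/\Lambda$.

Let $\Delta=\delta_{\mathcal B}-\delta_0$. By (7) and (8), $\|(\hat J_\xi\Delta)_{\mathcal B}\|\le C\Lambda^{-1}\|\Delta\|+n^{-3}$. Since $\Delta_{\mathcal B^c}=-\beta_{0,\mathcal B^c}$ and $J^+$ is bounded, it follows that
$$\|\Delta\|\le C\|\beta_{0,\mathcal B^c}\|+Cn^{-3}.$$

Distinct vertices of a tree use independent blocks, and the value is linear in each vertex map. The mean of a tree is therefore its population value. Consequently
$$\|\mathsf E\hat Q_\Psi-q_\Psi(\delta_{\mathcal B})\|_\circ\le\sum_{N>\ell}(4\theta)^N\le n^{-3}.$$
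Set $\zeta=\hat Q_\Psi-\mathsf E\hat Q_\Psi$. The first assertion follows from (2), (8), the Lipschitz bound and the last two displays.

It remains to bound $\zeta$. There are at most $n^2$ pairs consisting of a tree and one of its vertices. The values at the children of vertex $j$ do not involve block $j$. At each non-root vertex, apply Lemma A.2 b) conditionally on the other blocks, with $x=5\ell$ and the coordinate vectors of $\mathcal B$. Outside an event of probability $O(n^{-2})$, at all these vertices,
$$\big\|\{(\hat c^\xi_{r,j}-c_r^\xi)[v_1,\ldots,v_r]\}_{\mathcal B}\big\|\le C\Lambda^r\sqrt{d\ell/m}\prod_i\|v_i\|\le C\Lambda^{-1}\rho^{1-r}\prod_i\|v_i\|.$$
Enlarge the constant in $\theta$. By induction from the leaves, every empirical subtree with $N$ vertices below a root then has value of norm at most $\rho\theta^N$.

Fix a tree with $N$ vertices, and replace its empirical coefficients by population ones in depth-first order. The step at a vertex $j$ with $r$ children changes the inner product of the root value with $w$ by
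$$w_j^\top(\hat c_{r,j}-c_r)[v_1,\ldots,v_r].$$
Here the $v_i$ are the empirical values of the children, and $w_j$ is obtained by carrying $w$ down the path from the root to $j$. The ancestors of $j$ have population coefficients. Each subtree branching off the path is entirely empirical or entirely population. Multiplying the bounds for all vertices other than $j$ gives
$$\|w_j\|\prod_i\|v_i\|\le C\theta^{N-1}\rho^r .$$

Neither $w_j$ nor the $v_i$ involve block $j$. Apply Lemma A.2 b) conditionally again, with $x=4\ell+\log|\mathcal W|$. Outside a further event of probability $O(n^{-2})$, every step is at most $C\theta^{N-1}\sqrt{x/m}$, because $\Lambda\rho\le1$. The claim follows from $\sum_{N\ge2}N4^N\theta^{N-1}\le C/\Lambda$. $\square$

*Proof of Theorem 1.* Put $B=\mathrm{Id}-\gamma\hat J_\xi$ and $\nu=(\mathbb U-\mathsf E)\xi(b)$. Let $\Pi$ be the coordinate projection on $\mathcal M^*$. If $\gamma_0$ is small enough, then $\|B\|_\circ\le1-0.9c_A\gamma$. As long as $|\mathcal B_t|\le3d$, Lemma A.3 gives
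$$\beta^{t+1}=\eta\{\beta_0+B(\beta^t-\beta_0)-\gamma(\nu+\zeta_t+\varrho_t)\}.$$
We compare this with the linear recursion
$$y^0=0,\qquad y^{t+1}=B\Pi y^t-\gamma(\nu+\zeta_t),\qquad \alpha^t=\beta_0+\Pi y^t .$$

Let $w_{jk}^\top$ be row $j$ of $(B\Pi)^k$. Then
$$y_j^{t+1}=-\gamma\sum_{k=0}^tw_{jk}^\top(\nu+\zeta_{t-k}).$$
The vectors $w_{jk}$ with $j\le p$ and $k<\ell^2$ are $s$-sparse and depend only on $\hat J_\xi$. By (6) with $r=0$, the tail bound for $\mathbb U$, and Lemma A.3, the following holds with probability tending to 1. For all these $j,k$, and all rounds $t$ with $|\mathcal B_t|\le3d$,
$$|w_{jk}^\top(\nu+\zeta_t)|\le C\lambda\|w_{jk}\|.$$
We work on this event.

For every $j$, $\|w_{jk}\|\le(1-0.9c_A\gamma)^k$. For $j\notin\mathcal M^*$, row $j$ of $B\Pi$ equals row $j$ of $-\gamma\hat J_\xi\Pi$. In that case $\|w_{jk}\|\le C\gamma(1-0.9c_A\gamma)^{k-1}$ for $k\ge1$. Summing the geometric series and decreasing $\gamma_0$ gives
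$$|y_j^{t+1}|\le C\lambda\le2\gamma^{-2}\lambda\quad(j\in\mathcal M^*),\qquad |y_j^{t+1}|\le C\gamma\lambda\le\lambda/2\quad(j\notin\mathcal M^*).$$
The function $\eta$ vanishes on $[-\lambda,\lambda]$ and is the identity for $|x|\ge(1+\gamma^{-2})\lambda$. The signal condition therefore implies
$$\eta(\beta_0+y^{t+1})=\alpha^{t+1},\qquad |\alpha_j^{t+1}|\ge|\beta_{0j}|/2\quad(j\in\mathcal M^*).$$

Let $\Delta_t=\|\beta^t-\alpha^t\|$. We show by induction that $\Delta_t\le\Lambda^{-5}$ and that $\beta^t$ has at most $d$ nonzero entries outside $\mathcal M^*$. Both claims hold for $t=0$. If they hold up to round $t$, then $|\mathcal B_t|\le3d$, and
$$\beta^{t+1}=\eta(\beta_0+y^{t+1}+z^t),\qquad z^t=B(\beta^t-\alpha^t)-\gamma\varrho_t .$$
For $j\in\mathcal M^*\setminus\mathcal B_t$ we have $|\beta_{0j}|\le2|\alpha_j^t-\beta_j^t|$. Thus $\|\beta_{0,\mathcal B_t^c}\|\le2\Delta_t$, and
$$\|z^t\|_\circ\le(1-0.8c_A\gamma)\Delta_t+\gamma n^{-2}\le\Lambda^{-5}.$$
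A coordinate $j\notin\mathcal M^*$ survives thresholding only if $|z_j^t|>\lambda/2$. Fewer than $d$ coordinates do so, since $d\lambda^2/4>\Lambda^{-10}$. Because $\eta$ is $(1+\gamma^2)$-Lipschitz, for small $\gamma_0$ we obtain
$$\Delta_{t+1}\le(1+\gamma^2)\|z^t\|_\circ\le(1-c_A\gamma/2)\Delta_t+2\gamma n^{-2}\le\Lambda^{-5}.$$
This completes the induction.

It also shows that $\Delta_t\le e^{-c_A\gamma t/2}+Cn^{-2}$. Since $\gamma\ell^2\ge\ell^{3/2}$, in the last round both $\|z^t\|_\circ$ and $\Delta_{t+1}$ are $O(n^{-2})=o(\lambda)$. The first bound excludes every inactive coordinate, and the second retains every active one. $\square$

The proof of Theorem 2 rests on the following spanning lemma. For a unit vector $u$, write $X_u=u^\top X$. For a finite array $a=(a_{k0},a_{k1})_{k\ge1}$, put
$$\Phi_a(Z,Z')=\sum_k(a_{k0}+a_{k1}X_u)K_k(\beta_0),\qquad g_a(Z)=\mathsf E\{\Phi_a(Z,Z')+\Phi_a(Z',Z)\mid Z\}.$$

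**Lemma A.4.** *Assume C1 and C2. For each $\epsilon>0$ there is a finite set of arrays such that, for every $n$ and every unit $u\in\mathbb R^p$, one of them satisfies $\|u^\top S-g_a\|_{L^2}\le\epsilon$.*

*Proof. Step 1: reduction to one law.* Let $\mu$ be the untruncated law of $X_u$ and the endpoints of $I$, on $\mathbb R\times[-\infty,\infty]^2$. It belongs to the set of laws with $\int e^{x^2/\sigma^2}d\mu\le2$ and observation probability $\pi(\mu)\ge\pi_0$. This set is weakly compact, and each of its members defines an observed law of $(X_u,\varepsilon,I)$. For bounded $\phi$ and bounded continuous $c$, put
$$\mathcal E(\mu;a,\phi,c)=\mathsf E_\mu\{X_u\psi(\varepsilon)-\phi(\varepsilon)-c(X_u,I)-g_a\}^2 .$$
By (1), $g_a$ is orthogonal to $\mathcal N$. Therefore $\|u^\top S-g_a\|_{L^2}^2\le\mathcal E(\mu;a,\phi,c)$.

Expand the square and integrate out the errors. Each term becomes an integral against $\mu$, $\mu^{\otimes2}$ or $\mu^{\otimes3}$, divided by a power of $\pi(\mu)$. The integrands are continuous, by dominated convergence, and grow at most quadratically in the copies of $X_u$. The sub-Gaussian bound then makes $\mathcal E$ weakly continuous in $\mu$. By a finite subcover, it suffices to prove that $\inf_{a,\phi,c}\mathcal E=0$ for each fixed $\mu$.

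Fix $\mu$. Let $\Xi$ be the residual of $X_u\psi(\varepsilon)$ after projection on the closed span of all $\phi(\varepsilon)$, $c(X_u,I)$ and $g_a$. Put
$$\Xi_0(T)=\mathsf E(\Xi\mid T),\qquad\Xi_1(T)=\mathsf E(X_u\Xi\mid T).$$
Since $\mathsf E(\Xi\mid X_u,I)=0$, both have conditional mean zero given $I$. Also $\mathsf E\Xi^2=\mathsf E\{\Xi_1(T)\psi(\varepsilon)\}$, so it is enough to show that $\Xi_1=0$.

*Step 2: the kernels detect all asymmetry.* Suppose that $\Upsilon(T,T')$ is integrable and $\mathsf E[\Upsilon K_k(\beta_0)]=0$ for all $k\ge1$. The law of $(T,T')$ on comparable pairs is invariant under the swap, so
$$\mathsf E[(\Upsilon-\Upsilon\circ\text{swap})\,\omega_1P_k]=0\quad\text{for all }k.$$
By the Stone–Weierstrass theorem, the $P_k$ determine finite signed measures on $[-\infty,\infty]^6$. Since $\omega_1>0$ on comparable pairs, $\Upsilon$ is almost surely invariant under the swap there.

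*Step 3: $\Xi_0=0$.* Orthogonality of $\Xi$ to the $g_a$ with all $a_{k1}=0$ lets us apply Step 2 to $\Xi_0(T)+\Xi_0(T')$. Thus, for almost every $(I,I')$, the difference $\Xi_0(\cdot,I)-\Xi_0(\cdot,I')$ is $F$-almost everywhere constant on $I\cap I'$.

Work on the scale $F(e)$, where each window becomes an open interval with Lebesgue measure. By Fubini's theorem, a typical independent sample of windows $I_1,I_2,\ldots$ has the following properties:

- It is dense in the support of the law of $I$, and each $\Xi_0(\cdot,I_k)$ is integrable on $I_k$.
- The constancy holds for all pairs $(I_j,I_k)$, and for all pairs $(I,I_k)$ for almost every $I$.

The distributional derivatives of the functions $\Xi_0(\cdot,I_k)$ agree on overlaps, so they define one distribution on $\bigcup_kI_k$. Take a primitive $\phi$ on each component of this open set. On each $I_k$, it differs from $\Xi_0(\cdot,I_k)$ by a constant, and so it is a measurable function.

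For almost every $I$, each compact subinterval of $I$ lies in some $I_k$. Hence $\Xi_0(\cdot,I)-\phi$ is constant on $I$. Return to the original scale. Since $\Xi$ is orthogonal to bounded functions of $\varepsilon$,
$$0=\mathsf E[\Xi_0\tanh\phi(\varepsilon)]=\mathsf E\operatorname{Cov}\{\phi(\varepsilon),\tanh\phi(\varepsilon)\mid I\}.$$
The conditional covariance is positive unless $\phi(\varepsilon)$ is conditionally constant. It follows that $\Xi_0=0$.

*Step 4: $\Xi_1=0$.* Orthogonality to the remaining $g_a$ gives
$$\mathsf E\big[K_k(\beta_0)\{\Xi_1(T)+\mathsf E(X_u\mid T)\,\Xi_0(T')\}\big]=0\quad\text{for all }k.$$
The second summand vanishes by Step 3. By Step 2, $\Xi_1(\cdot,I)$ is constant on $I\cap I'$ for almost every $(I,I')$. Choosing a dense sample of windows as before shows that it is constant on $I$. Its conditional mean is zero, so $\Xi_1=0$. $\square$

*Proof of Theorem 2.* Part i) follows from Theorem 1. For part ii), run step (iii) with $\mathcal M^*$ in place of $\hat{\mathcal M}$. The resulting estimator equals $\hat\beta$ with probability tending to 1, so it suffices to analyze it, without conditioning on the selection. Put
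$$g=2\mathsf E\{G(\beta_0)\mid Z\},\quad\Sigma=\mathsf E(gg^\top),\quad\Omega=(\Sigma+\ell^{-1}\mathrm{Id})^{-1},\quad\Gamma=\nabla_{\beta_1}\bar G(\beta_0).$$
By Lemma A.1 a), $\Gamma=-\mathsf E(gS_1^\top)$. The norms of $\Sigma$ and $\Gamma$ are bounded.

Let $\mathcal J=\Gamma^\top\Omega\Gamma$. For $v\in\mathbb R^s$, completing the square gives
$$v^\top(\mathcal I_{11}-\mathcal J)v=\min_\alpha\big\{\|v^\top S_1-\alpha^\top g\|_{L^2}^2+\|\alpha\|^2/\ell\big\},\tag{9}$$
and the minimum is attained at $\alpha=-\Omega\Gamma v$. For unit $v$ and large $n$, each function $g_a$ in Lemma A.4 equals $\alpha^\top g$ for some $\alpha$ with $\|\alpha\|=\|a\|$. Hence (9) is at most $\epsilon^2+C_\epsilon/\ell$, uniformly over unit $v$. This proves that $\|\mathcal J-\mathcal I_{11}\|\to0$.

Let $H=\mathcal J^{-1}\Gamma^\top\Omega$, so that $\|H\|\le C\ell$. Applying (9) with $v=\mathcal J^{-1}u_n$ yields
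$$\|u_n^\top Hg+u_n^\top\mathcal I_{11}^{-1}S_1\|_{L^2}\to0.\tag{10}$$

We next bound the errors in the estimated weights. The summands of $w^\top\hat\Sigma w$ have bounded sub-exponential norm. A net argument gives $\|\hat\Sigma-\mathsf E\hat\Sigma\|=O_p(\sqrt{d/m})$, and Lemma A.2 a) gives $\|\mathsf E\hat\Sigma-\Sigma\|\le C\Lambda\|b-\beta_0\|$. Together with Lemma A.2 c), this shows that $\hat\Sigma-\Sigma$ and $\hat\Gamma-\Gamma$ have norm $O_p(\Lambda^{-3})$. Since $\|\Omega\|\le\ell$, the matrix $\hat H=\hat{\mathcal I}^{-1}\hat\Gamma^\top\hat\Omega$ satisfies
$$\|\hat{\mathcal I}-\mathcal J\|=O_p(\ell^2\Lambda^{-3}),\qquad\|\hat H-H\|=O_p(\ell^3\Lambda^{-3}).\tag{11}$$

The function $\hat G_{\mathcal B}$ is affine, so $\hat\beta_1-\beta_{0,1}=-\hat H\hat G_{\mathcal B}(\beta_0)$. The matrix $\hat H$ is independent of the main sample and of the blocks used for $\hat Q_G$. Apply Lemma A.3 with $\mathcal B\supset\mathcal M^*$ and the single direction $\hat H^\top u_n$. Then
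$$|u_n^\top\hat H(\zeta+\varrho)|=O_p\big(\ell\{\ell/(\Lambda n)\}^{1/2}\big)=o_p(n^{-1/2}).$$

For any kernel $\phi$, $\operatorname{Var}(\mathbb U\phi)\le Cn^{-1}\mathsf E\phi^2$. Given the blocks, Lemma A.2 a) and (11) show that
$$\|u_n^\top\{\hat HG(b)-HG(\beta_0)\}\|_{L^2}\le C\|\hat H-H\|+C\ell\Lambda\|b-\beta_0\|=o_p(1).$$
Therefore
$$u_n^\top(\hat\beta_1-\beta_{0,1})=-\mathbb U\{u_n^\top HG(\beta_0)\}+o_p(n^{-1/2}).$$
The linear part of this U-statistic is the average of $u_n^\top Hg$ over the main sample. Its degenerate part has variance $O(\ell^2/n^2)$. The expansion in ii) now follows from (10) and $n_0/n\to1$.

By Lemma A.4, for unit $v$, the variable $v^\top S$ is within $\epsilon$ in $L^2$ of a variable bounded by $C_\epsilon(1+|v^\top X|)$. The variables $(v^\top S)^2$ are thus uniformly integrable over $n$ and $v$. The eigenvalues of $\mathcal I_{11}$ lie in $[c,C]$, so Lindeberg's theorem gives the normal limit.

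For iii), let $g_0=2\mathsf E[D_1K_0(\beta_0)\mid Z]$. Then $\mathsf E(g_0g_0^\top)=4V_{11}$, and $\mathsf E(g_0S_1^\top)=-A_{11}$ by (4). Consequently
$$0\preceq\operatorname{Var}(A_{11}^{-1}g_0+\mathcal I_{11}^{-1}S_1)=4A_{11}^{-1}V_{11}A_{11}^{-1}-\mathcal I_{11}^{-1}.\qquad\square$$

*Proof of Theorem 3.* Combine Theorem 1, (11) and $\|\mathcal J-\mathcal I_{11}\|\to0$. The second assertion follows from Slutsky's theorem. $\square$

*Proof of Proposition 2.* Part a) follows the log-concavity argument of Honoré and Powell (1994). By (3), $\delta^\top\nabla\bar h(\beta_0+\delta)$ is an integral, over comparable pairs with $x<y$, of
$$(v-v')\{f(x+v)f(y+v')-f(y+v)f(x+v')\}.$$
If $v>v'$, the points $x+v$ and $y+v'$ lie between $x+v'$ and $y+v$ and have the same sum. Log-concavity then makes the expression nonnegative, and the case $v<v'$ is symmetric. Thus $\bar h$ is nondecreasing along rays from $\beta_0$. Lemma A.1 b) and C3 now give C4.

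For b), $\psi$ is strictly increasing, so (4) gives
$$u^\top Au=\tfrac12\mathsf E\big[(u^\top D)^2\,|\psi(\varepsilon)-\psi(\varepsilon')|\,1\{\text{comparable}\}\big].$$
Divide the line into $k=\lceil5/\pi_0\rceil$ intervals of $F$-mass $1/k$. With probability at least $\pi_0/2$, the untruncated window has mass at least $\pi_0/2$, and it then contains one of these intervals. Some fixed interval is therefore contained in the window with probability at least $\pi_0/(2k)$. Hence a pair is comparable with probability at least $\{\pi_0/(2k^2)\}^2$.

As $\epsilon\to0$, the probabilities of $|u^\top D|\le\epsilon$ and $|\psi(\varepsilon)-\psi(\varepsilon')|\le\epsilon$ tend to zero, uniformly in $n$ and unit $u$. This bounds $u^\top Au$ away from zero. $\square$
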